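# The Minimax Regret of Online Hide-and-Seek—When the Seeker May Stay or Go

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online Hide-and-Seek game of Vu, Loiseau, Silva and Tran-Thanh, a seeker makes $n$ moves among $k$ locations at each of $T$ stages. She pays and observes the loss of every location she visits, and consecutive locations must be close. We ask what this restriction on her movement costs, and whether it helps her to see the losses while she walks. We determine the minimax regret in both cases, up to logarithmic factors, for every connected graph of allowed moves, all $2\le n\le k$ and all $T$. If the seeker commits to her route, the graph matters only through its independence number. If she can react, it matters through its packing numbers at all scales, and on the line the regret passes through the rates $T^{2/3}$, $T^{3/5}$ and $T^{1/2}$. One decision per stage, to stay or to go after the first move, is as good as arbitrary reaction, up to logarithmic factors.

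## 1 Introduction

Hide-and-Seek (HS) games model surveillance and spectrum sensing, where a sensor inspects several locations in a row but cannot jump freely between them. Vu et al. (2020) introduced an online version in which the locations are $1,\dots,k$ and consecutive moves differ by at most $\kappa$ (the *coherence constraint*). They cast it as path planning with side observations and obtained regret $\tilde O(\sqrt{n^3kT})$. The later bound of Wen (2025) for semi-bandits with graph feedback on general decision sets gives $\tilde O(n\sqrt{kT})$.

Neither bound improves as $\kappa$ grows. In fact, a seeker who runs a bandit algorithm and never moves within a stage already has regret $O(n\sqrt{kT})$ (Audibert and Bubeck 2009). So the known results do not say what moving is worth. We study this question on an arbitrary graph of allowed moves, for two seekers.

(i) The *committed seeker* chooses her whole route and then sees its losses. This is the protocol of Vu et al.

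(ii) The *reactive seeker* sees each loss before her next move. Vu et al. also consider a hider who reacts within a stage, but not a seeker who does.

Let $\beta_r+1$ be the largest number of locations at pairwise distance greater than $r$, and let $\beta=\beta_1$. Our **first contribution** is that the minimax regret of the committed seeker is $\tilde\Theta(\min\{nT,\Phi\})$, where
$$\Phi:=\sqrt{nkT}+\min\Big\{n\sqrt{\beta T},\ (n^2\beta T^2)^{1/3}\Big\}.$$
Thus the independence number $\beta+1$ appears as it does for feedback graphs (Mannor and Shamir 2011), although the seeker never sees a location she does not visit. On the complete graph, $\Phi$ is the rescaled rate of prediction with limited advice, and its $T^{2/3}$ term has the form known for paid observations (both in Seldin et al. 2014). What is new is that a single graph parameter determines the rate at every horizon.

Our **second contribution**, and the main one, is that the minimax regret of the reactive seeker is $\tilde\Theta(\min\{nT,\Psi\})$, where
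$$\Psi:=k+\sqrt{n\beta T}+\max_{r\in[n]}\ \min\Big\{n\sqrt{\beta_rT},\ (nr^2\beta_rT^2)^{1/3}\Big\}.$$
The losses satisfy no smoothness condition, yet the geometry now matters at all scales. The lower bound allows any reaction after any move. The algorithm reacts once per stage.

The algorithm builds on several earlier ideas. Keeping the better of two probed arms can remove the $\sqrt T$ from the regret (Bhaskara et al. 2023), because the gain can pay for the variance of an estimated loss difference (Guan 2026). Cesa-Bianchi et al. (2026) use a similar cancellation under switching costs. Leaving an option with a probability that depends on its observed value goes back to Cover (1987), and Gan (2026) uses such detours for bandits. Our result for the complete graph is a close relative of these works. Multiscale estimates of loss differences are used for structured losses by Cesa-Bianchi et al. (2017) and Eldowa et al. (2026). In our problem, a comparison requires a trip whose cost the hider controls. Unlike in bandits with movement costs (Koren, Livni and Mansour 2017), relocating between stages is free.

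Section 2 gives the model, Section 3 the algorithms and bounds, and Section 4 the consequences for the original game. The proofs are in the appendices.

Throughout, $[m]=\{1,\dots,m\}$ and $\mathbb I$ is an indicator. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\tilde O,\tilde\Theta$ also hide powers of $\ln(kT)$.

## 2 Hide-and-Seek on a Mobility Graph: Formulation

**The model.** Let $H$ be a connected undirected graph on a set $V$ of $k$ locations, with a loop at every vertex and graph distance $d$. Fix $2\le n\le k$. A *search* is a sequence $z\in V^n$ with $d(z(i),z(i+1))\le1$ for all $i<n$.

At stage $t\in[T]$, the hider secretly chooses $b_t\in[0,1]^V$. This vector may depend on earlier searches, but it is fixed during the stage (condition (C1) of Vu et al.). The seeker performs a search $z_t$ and pays
$$L_t(z_t):=\sum_{i\in[n]}b_t(z_t(i)).$$
A committed seeker observes the summands at the end of the stage. A reactive seeker observes $b_t(z_t(i))$ before choosing $z_t(i+1)$.

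Both are compared with the best fixed search, through the expected (pseudo-)regret
$$R_T:=\max_z\ \mathbb E\sum_{t}\big[L_t(z_t)-L_t(z)\big]=\max_{v\in V}\ \mathbb E\sum_t\big[L_t(z_t)-nb_t(v)\big].$$
The equality holds because losses add and staying is allowed. We write $\mathcal R^{\rm com}$ and $\mathcal R^{\rm rea}$ for the two minimax values of $R_T$.

Let $\alpha_r$ be the largest size of a set with pairwise distances greater than $r$. Then $\alpha:=\alpha_1$ is the independence number of $H$, and $\beta_r=\alpha_r-1$.

## 3 Exp3-Walk and Stay-or-Go: Efficient Algorithms for the Seeker

Both algorithms maintain a positive distribution $p$ on $V$. They need searches that spend their time according to $p$ and still see many locations. We give two constructions, proved in Appendix A. The first follows $p$ exactly.

**Lemma 3.1 (chain).** *For every positive distribution $p$ and every $r\ge1$, there is $f:V\to[1,\infty)$ with $\sum_vp(v)f(v)\le\alpha_r$ such that*
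$$K(u,v):=\mathbb I\{d(u,v)\le r\}\;p(v)\min\{f(u),f(v)\}$$
*is a stochastic matrix.*

We call $(K,f)$ the *$r$-chain of $p$*. It is reversible with respect to $p$. The second construction departs slightly from $p$ in order to see more.

**Lemma 3.2 (sweep).** *Let $p$ be a positive distribution and $M\ge3k$ an integer, and put*
$$\sigma(v):=\frac{n}{4\,(M+1/p(v))}.$$
*There are a random search $Y$ and random weights $\omega(v)\ge0$ such that:*

*(a) all $Y(i)$ have the same positive law $\mu$, and $\langle\mu-p,b\rangle\le3\beta/M$ for all $b\in[0,1]^V$;*

*(b) $\mathbb E\,\omega(v)=1$ and $\sigma(v)\omega(v)\le1$;*

*(c) $p(v)\omega(v)\le\frac2n\,\#\{i:Y(i)=v\}$.*

The committed seeker combines either construction with exponential weights (Auer et al. 2002).

> **Algorithm 1: Exp3-Walk.** At stage $t$, let $p(v)\propto\exp(-\eta\sum_{s<t}g_s(v))$. Use one of the following versions throughout.
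>
> - *Chain version.* Draw $z_t(1)\sim p$ and continue with the 1-chain of $p$. Set $g_t(v):=b_t(v)\,\#\{i:z_t(i)=v\}/(np(v))$.
> - *Sweep version.* Draw a sweep $(Y,\omega)$ of $p$ and play $Y$. Set $g_t(v):=\omega(v)b_t(v)$.

The reactive seeker uses a sweep together with one chain per scale. Her parameters are integers $M\ge3k$ and $J\ge1$ with $2^J\le n$. Put
$$r_j:=2^{j-1},\qquad m:=J+2,\qquad\gamma:=\frac n{4M}.$$
Given $p$, take $Y,\omega,\mu$ from Lemma 3.2. For $j\in[J]$, let $(K_j,f_j)$ be the $r_j$-chain of $\mu$. Define stochastic matrices $A_j$ and their densities $a_j$ by
$$A_0(v,u):=\mathbb E\big[\omega(v)\,\mathbb I\{Y(1)=u\}\big],\qquad A_j:=A_{j-1}K_j,\qquad a_j(v,u):=\frac{A_j(v,u)}{\mu(u)}.$$
Let $s_0\equiv1$ and, for $j\in[J]$,
$$s_j(u):=\min\{1,\gamma f_j(u)\},\qquad\phi_j(u,u'):=\sqrt{\max\{s_{j-1}(u),s_{j-1}(u')\}}.$$
Finally, let $D$ be the Bregman divergence of
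$$\psi(p):=\frac{128m}{n}\sum_v\big(Mp(v)\ln p(v)-\ln p(v)\big).$$
This mixture of entropy and log-barrier follows Bubeck, Cohen and Li (2018).

> **Algorithm 2: Stay-or-Go.** Let $p_1$ be uniform. At stage $t$, build the objects above for $p=p_t$. Write $b=b_t$ and $\theta(u):=(1+b(u))/2$. Draw a mode $j$ uniformly from $\{0,\dots,J+1\}$.
>
> - *Mode $0$.* Draw $(Y,\omega)$ and start at $u=Y(1)$. With probability $\theta(u)$, follow $Y$ and set
> $$g_t(v):=\omega(v)\,\frac{b(v)-b(u)}{\theta(u)}.$$
> Otherwise stay at $u$ and set $g_t:=0$.
> - *Mode $j\in[J]$.* Draw $u\sim\mu$ and $u'\sim K_j(u,\cdot)$, and start at $u$. With probability $\phi_j(u,u')\theta(u)$, take a shortest path to $u'$, remain there, and set
> $$g_t(v):=a_{j-1}(v,u)\,\frac{b(u)-b(u')}{\phi_j(u,u')\,\theta(u)}.$$
> Otherwise stay at $u$ and set $g_t:=0$.
> - *Mode $J+1$.* Draw $u\sim\mu$, stay there, and set $g_t(v):=(a_J(v,u)-1)\,b(u)$.
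>
> Let $p_{t+1}$ minimize $\langle q,g_t\rangle+D(q,p_t)$ over distributions $q$.

The modes estimate the successive terms of
$$b-\langle\mu,b\rangle\mathbf 1=(b-A_0b)+\sum_{j\in[J]}(A_{j-1}b-A_jb)+\big(A_Jb-\langle\mu,b\rangle\mathbf 1\big).\tag{1}$$
The seeker leaves bad locations more often than good ones. The loss she saves pays for the variance of every term except the last.

### 3.1 Running Time

A chain is built in at most $k$ elementary steps. The law of a sweep has $O(k^2n)$ atoms, whatever the value of $M$, and they can be listed explicitly (Appendix A). Hence a stage of either algorithm takes a number of arithmetic operations polynomial in $k$. Stay-or-Go also solves one separable convex problem on the simplex.

### 3.2 Performance of the Algorithms

**Theorem 3.3.** *With a suitable $\eta$, the chain and sweep versions of Exp3-Walk satisfy, respectively,*
$$R_T\le\sqrt{2(nk+n^2\alpha)T\ln k}\qquad\text{and}\qquad R_T\le\sqrt{12nMT\ln k}+\frac{3n\beta T}{M}.$$

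**Theorem 3.4.** *Stay-or-Go satisfies*
$$R_T\le1+128m^2\big(M\ln k+k\ln(nT)\big)+T\,\Xi,$$
*where, with an empty maximum equal to zero,*
$$\Xi:=12\gamma\beta+n\gamma\beta_{r_J}+3\max_{1\le j<J}r_j\sqrt{\gamma\alpha_{r_j}}.$$

The proofs are in Appendices B and C. The three terms of $\Xi$ are the bias of the sweep, the variance of the last mode, and the cost of travel.

**Theorem 3.5.** *Even against oblivious hiders,*
$$\mathcal R^{\rm com}\gtrsim\min\{nT,\Phi\}\qquad\text{and}\qquad\mathcal R^{\rm rea}\gtrsim\min\{nT,\Psi\}.$$
*Moreover, $\mathcal R^{\rm rea}\gtrsim k\ln T$ when $T\ge k^4$.*

The proof is in Appendix D. Against a reactive seeker, the hider uses good locations that are more than $r$ apart. Any two of them have the same loss except in a fraction of order $r/n$ of the stages. A trip between them then costs more than it saves, but it is the only way to cancel their common noise.

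Tuning the parameters (Appendix E) gives the main result.

**Corollary 3.6.** *For every connected $H$, all $2\le n\le k$ and all $T\ge1$,*
$$\min\{nT,\Phi\}\lesssim\mathcal R^{\rm com}\lesssim\sqrt{\ln k}\,\min\{nT,\Phi\},$$
$$\min\{nT,\Psi\}\lesssim\mathcal R^{\rm rea}\lesssim(\ln n)^2\ln(kT)\,\min\{nT,\Psi\}.$$
*If $H$ is complete and $T\ge k^4$, then $\mathcal R^{\rm rea}\asymp k\ln T$.*

The last statement shows that a factor $\ln T$ in the reactive upper bound cannot be removed.

## 4 The Coherence Constraint and Other Mobility Graphs

We return to the game of Vu et al., where $V=[k]$ and $u,v$ are adjacent if $|u-v|\le\kappa$. For $\kappa=0$ the seeker cannot move, and the game is a $k$-armed bandit. For $\kappa=k-1$ the graph is complete, so $\Phi=\sqrt{nkT}$ and $\Psi=k$. The remaining cases are as follows (Appendix F).

**Corollary 4.1.** *Let $1\le\kappa\le k-2$, so that $\beta\asymp k/\kappa$. Then*
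$$\mathcal R^{\rm com}=\tilde\Theta\Big(\min\Big\{nT,\ \sqrt{nkT}+\min\big\{(n^2\beta T^2)^{1/3},\ n\sqrt{\beta T}\big\}\Big\}\Big),$$
$$\mathcal R^{\rm rea}=\tilde\Theta\Big(\min\Big\{nT,\ k+\min\big\{(n\beta^2T^2)^{1/3},\ (n^3\beta^2T^3)^{1/5},\ n\sqrt{\beta T}\big\}\Big\}\Big).$$

In the original protocol, this improves the bound $\sqrt{n^3kT}$ by a factor of order at least $\sqrt{n\min\{n,\kappa\}}$, and the bound $n\sqrt{kT}$ by at least $\sqrt{\min\{n,\kappa\}}$, ignoring logarithms. For the reactive seeker, the $T^{3/5}$ term is the smallest of the three when $(n/\beta)^4\le T\le n^4\beta$.

The table lists the rates for $n=k\ge4$, up to logarithmic factors.

| Mobility graph | Committed | Reactive |
|---|---|---|
| Complete | $k\sqrt T$ | $k$ |
| Path ($\kappa=1$) | $\min\{kT^{2/3},\,k^{3/2}\sqrt T\}$ | $\min\{kT^{3/5},\,k^{3/2}\sqrt T\}$ |
| Square grid or star | $\min\{kT^{2/3},\,k^{3/2}\sqrt T\}$ | $k\sqrt T+\min\{(kT)^{2/3},\,k^{3/2}\sqrt T\}$ |

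The path, the grid and the star are equally hard for a committed seeker. For a reactive seeker, the path is polynomially harder at intermediate horizons such as $T=k^2$.

## 5 Conclusion

We determined, up to logarithmic factors, how the minimax regret of online Hide-and-Seek depends on the seeker's mobility and on when she sees her losses. The independence number governs the committed seeker, and the packing numbers govern the reactive one. The exact logarithmic factors, directed mobility graphs and high-probability bounds remain open.

## Appendix

## A Lemmas on Walks and Independence Numbers

We start with a standard fact about dominating sets.

**Lemma A.1.** *If $\beta\ge1$, every independent set lies on a closed walk with exactly $6\beta$ steps. In all cases, $r\beta_r\le6\beta$ for every $r\ge1$.*

*Proof.* Extend the set to a maximal independent set $I$. Every vertex is within distance 1 of $I$, and $H$ is connected. So joining the points of $I$ at distance at most 3 gives a connected graph. Traversing a spanning tree of this graph twice takes at most $6(|I|-1)\le6\beta$ steps in $H$. Pad the walk with loops.

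If $\beta_r\ge1$, apply this to $\alpha_r$ points at pairwise distance greater than $r$. A closed walk through them has at least $r\alpha_r$ steps. ∎

**Proof of Lemma 3.1.** Start with $f\equiv0$ and raise all values at the same speed. Freeze $f(u)$ as soon as row $u$ of $K$ sums to 1. That row never changes again, because every value still rising is at least $f(u)$. Every vertex is eventually frozen, because $K(u,u)=p(u)f(u)$. Thus $K$ is stochastic. Row $u$ sums to at most $f(u)$, so $f\ge1$.

To bound $\sum_vp(v)f(v)$, repeatedly pick a remaining vertex $u_i$ with the largest value of $f$. Delete the set $B_i$ of remaining vertices within distance $r$ of it. The picked vertices are pairwise more than $r$ apart, so there are at most $\alpha_r$ of them. The sets $B_i$ partition $V$, and
$$\sum_{v\in B_i}p(v)f(v)=\sum_{v\in B_i}K(u_i,v)\le1.\qquad∎$$

**Proof of Lemma 3.2.** *Tokens.* We use systematic sampling (Madow 1949). Partition $[0,M)$ into intervals of lengths $Mp(v)$, and draw $U$ uniformly from $[0,1)$. Give $v$ one token for each point of $U+\mathbb Z$ in its interval. The token counts satisfy
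$$\sum_v\nu_v=M,\qquad\mathbb E\nu_v=Mp(v),\qquad\nu_v\le Mp(v)+1.$$

*Strings.* For each $v$ with $\nu_v>0$, arrange its tokens in a string $(v,\dots,v)$. While two strings have adjacent first letters, reverse one and append the other to it. Every string remains a walk. At the end, the first letters form an independent set $I$. This is the undirected case of the path-cover argument of Gallai and Milgram (1960).

*A cyclic word.* If $\beta\ge1$, write the closed walk through $I$ from Lemma A.1 as a cyclic word of $6\beta$ *connecting letters*. For each string $(x_1,\dots,x_l)$, insert the *token letters* $x_1,\dots,x_l,x_l,\dots,x_1$ after one connecting letter equal to $x_1$. If $\beta=0$, there is only one string, and its token letters form the whole cyclic word. In both cases we obtain a closed walk of length $\ell=2M+6\beta$, with $n\le\ell\le4M$.

*The sweep.* Let $Y$ consist of $n$ consecutive letters, starting at a uniform position. Let $W_v$ count the token letters equal to $v$ among them, and set
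$$\omega(v):=\frac{\ell\,W_v}{2Mn\,p(v)}.$$
Each $Y(i)$ is a uniform letter of the word. Its law is a mixture of $p$, with weight $2M/\ell$, and another distribution, with weight $6\beta/\ell\le3\beta/M$. This gives (a). Since $\ell\le4M$, we have $p(v)\omega(v)\le2W_v/n$, which gives (c). Finally, $\mathbb EW_v=2Mp(v)\,n/\ell$ and $W_v\le2(Mp(v)+1)$, which give (b). ∎

For the running time, note that $\nu$ takes at most $k$ values. Each resulting word consists of at most $2k$ runs of equal token letters and $6\beta$ connecting letters. It therefore has $O(kn)$ distinct windows of length $n$.

## B Proof of Theorem 3.3

For nonnegative $g_t$, exponential weights satisfy the standard inequality
$$\sum_t\big(\langle p_t,g_t\rangle-g_t(v)\big)\le\frac{\ln k}\eta+\frac\eta2\sum_t\sum_up_t(u)g_t(u)^2.$$
In both versions, $g_t$ has mean $b_t$ given the past. Suppose that the inner sum always has conditional mean at most $C$. Then $\eta=\sqrt{2\ln k/(CT)}$ gives
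$$n\,\mathbb E\sum_t\big(\langle p_t,b_t\rangle-b_t(v)\big)\le n\sqrt{2CT\ln k}.$$

**Case 1: chain version.** By stationarity, the expected loss of the stage is $n\langle p,b_t\rangle$. Every entry in column $v$ of $K$ is at most $p(v)f(v)$, and hence the same holds for every positive power of $K$. So for $i\ne i'$,
$$\mathbb P\big(z_t(i)=z_t(i')=v\big)\le p(v)^2f(v).$$
It follows that
$$\sum_vp(v)\,\mathbb Eg_t(v)^2\le\sum_v\frac{np(v)+n^2p(v)^2f(v)}{n^2p(v)}\le\frac kn+\alpha.$$

**Case 2: sweep version.** By Lemma 3.2(a), the expected loss is at most $n\langle p,b_t\rangle+3n\beta/M$. By (b),
$$\sum_vp(v)\,\mathbb Eg_t(v)^2\le\sum_v\frac{p(v)}{\sigma(v)}=\frac{4(M+k)}n\le\frac{6M}n.\qquad∎$$

## C Proof of Theorem 3.4

In Steps 1–3 we fix a stage, condition on the past and on $b=b_t$, and drop the index $t$. Write $\mathbb E_j$ for expectation given mode $j$, and $L$ for the loss of the stage. Put
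$$Q:=\sum_vp(v)\sigma(v)g(v)^2.$$
Note that $\sigma(v)\le\gamma\le1$. By Lemma 3.2(c), $\omega$ vanishes outside $Y$, so $g$ uses only observed losses.

**Step 1: the densities.** We claim that, for $0\le j\le J$,
$$\sum_vp(v)a_j(v,u)\le2,\qquad\sigma(v)a_j(v,u)\le s_j(u),\tag{2}$$
and that $a_j(v,u)\le f_j(u)$ for $j\ge1$.

We have $a_0(v,u)=\mathbb E[\omega(v)\mid Y(1)=u]$, so Lemma 3.2(b,c) gives (2) for $j=0$. By reversibility,
$$a_j(v,u)=\sum_wK_j(u,w)\,a_{j-1}(v,w).$$
Hence the bounds $\sum_vp(v)a_j(v,u)\le2$ and $\sigma(v)a_j(v,u)\le1$ pass from $j-1$ to $j$. Also, $A_{j-1}$ is stochastic and $K_j(w,u)\le\mu(u)f_j(u)$, so $a_j(v,u)\le f_j(u)$. Together with $\sigma\le\gamma$, this proves the claim.

**Step 2: mean and range of the estimate.** By the definitions,
$$\mathbb E_0g=b-A_0b,\qquad\mathbb E_jg=A_{j-1}(b-K_jb)\ \ (j\in[J]),\qquad\mathbb E_{J+1}g=A_Jb-\langle\mu,b\rangle\mathbf 1.$$
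So (1) gives
$$m\,\mathbb Eg=b-\langle\mu,b\rangle\mathbf 1.\tag{3}$$
We have $\theta\ge1/2$ and $s_{j-1}(u)\le\phi_j(u,u')^2\le1$. With Lemma 3.2(b) and (2), this shows that in every mode
$$\sigma(v)|g(v)|\le2.\tag{4}$$

**Step 3: the saved loss pays for the variance.** We prove that
$$\mathbb E\Big[L+\frac n{32}Q\Big]\le n\langle p,b\rangle+\Xi.\tag{5}$$
We use the identity
$$\theta(u)\big(b(u')-b(u)\big)=\theta(u')^2-\theta(u)^2-\tfrac14\big(b(u')-b(u)\big)^2.\tag{6}$$

*Mode $0$.* Let $\mathcal E_0:=\frac1n\sum_i\mathbb E\big(b(Y(i))-b(Y(1))\big)^2$. Given $Y$, move $i$ has mean loss $b(u)+\theta(u)(b(Y(i))-b(u))$. All $Y(i)$ have law $\mu$, so (6) gives
$$\mathbb E_0L=n\langle\mu,b\rangle-\tfrac n4\mathcal E_0.$$
By Lemma 3.2(b) and then (c),
$$\mathbb E_0Q\le2\,\mathbb E\sum_vp(v)\omega(v)\big(b(v)-b(Y(1))\big)^2\le4\mathcal E_0.$$

*Mode $j\in[J]$.* Write $\phi=\phi_j(u,u')$ and $d=d(u,u')$, so that $d\le r_j\le n/2$. Let $\mathcal E_j:=\mathbb E_j[\phi\,(b(u')-b(u))^2]$. If the seeker stays, she pays $nb(u)$. If she goes, she pays at most
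$$nb(u)+(n-d)\big(b(u')-b(u)\big)+(r_j-1).$$
The pair $(u,u')$ is exchangeable and $\phi\,(n-d)$ is symmetric. So the terms $\theta^2$ in (6) cancel in expectation, and
$$\mathbb E_jL\le n\langle\mu,b\rangle-\tfrac n8\mathcal E_j+(r_j-1)\,\mathbb E_j\phi.$$
The last term is zero for $j=1$. For $j\ge2$, Lemma 3.1 gives $\mathbb E_j\phi^2\le2\gamma\alpha_{r_{j-1}}$, so the last term is at most $3r_{j-1}\sqrt{\gamma\alpha_{r_{j-1}}}$.

By (2), $\sum_vp(v)\sigma(v)a_{j-1}(v,u)^2\le2\phi^2$. Therefore
$$\mathbb E_jQ\le\mathbb E_j\Big[\frac{2\phi^2\,(b(u')-b(u))^2}{\phi\,\theta(u)}\Big]\le4\mathcal E_j.$$

*Mode $J+1$.* The expected loss is $n\langle\mu,b\rangle$. Since $\sum_u\mu(u)a_J(v,u)=1$,
$$\mathbb E_{J+1}Q\le\gamma\sum_{v,u}p(v)\mu(u)\,a_J(v,u)\big(a_J(v,u)-1\big)\le2\gamma\sum_u\mu(u)\big(f_J(u)-1\big)\le2\gamma\beta_{r_J}.$$
The middle inequality uses $a_J(v,u)\le f_J(u)$, then $f_J\ge1$ and (2).

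In each of the modes $0,\dots,J$, the term $\frac n{32}\cdot4\mathcal E_j$ is cancelled by the saved loss. Average over the modes and use $n\langle\mu-p,b\rangle\le3n\beta/M=12\gamma\beta$. This proves (5).

**Step 4: mirror descent.** The barrier keeps $p_{t+1}$ positive. Thus $g_t+\nabla\psi(p_{t+1})-\nabla\psi(p_t)$ is a constant vector, and for every positive distribution $q$,
$$\langle p_t-q,g_t\rangle=D(q,p_t)-D(q,p_{t+1})+\big[\langle p_t-p_{t+1},g_t\rangle-D(p_{t+1},p_t)\big].$$
Fix $v$ and write $p_{t+1}(v)=(1+y)p_t(v)$. For $y>-1$, both $(1+y)\ln(1+y)-y$ and $y-\ln(1+y)$ are at least $\frac14\min\{y^2,|y|\}$. So coordinate $v$ contributes to the bracket at most
$$p_t(v)\Big(|y\,g_t(v)|-\frac{8m}{\sigma(v)}\min\{y^2,|y|\}\Big).$$
If $|y|>1$, this is nonpositive by (4). Otherwise it is at most $p_t(v)\sigma(v)g_t(v)^2/(32m)$. Hence the bracket is at most $Q_t/(32m)$.

Sum over $t$, multiply by $nm$, and use (3):
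$$n\,\mathbb E\sum_t\langle p_t-q,b_t\rangle\le nm\,D(q,p_1)+\frac n{32}\,\mathbb E\sum_tQ_t.$$
Combining this with (5) removes the terms $Q_t$:
$$\mathbb E\sum_t\big[L_t(z_t)-n\langle q,b_t\rangle\big]\le nm\,D(q,p_1)+T\,\Xi.$$
Let $e_v$ be the point mass at $v$, and take $q=(1-\frac1{nT})e_v+\frac1{nT}p_1$. Replacing $q$ by $e_v$ on the left costs at most 1. Since $p_1$ is uniform,
$$D(q,p_1)=\psi(q)-\psi(p_1)\le\frac{128m}n\big(M\ln k+k\ln(nT)\big).\qquad∎$$

## D Proof of Theorem 3.5

Fix a seeker, and let $R>0$ bound her regret against every fixed loss sequence. Then $R$ also bounds her expected regret against random sequences drawn in advance.

### D.1 A family of hiders

We follow the change-of-measure method of Auer et al. (2002), with correlated losses. In D.1–D.3 we assume $R\le nT/128$, since otherwise the first two claims hold. Put
$$\varepsilon:=\frac{32R}{nT}\le\frac14.$$
Choose $S\subseteq V$ with $N:=|S|\ge2$, and $\rho\in(0,1/4]$.

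Under $\mathbb P_0$, the stages are independent. In each stage the hider draws a fair bit $\zeta$. Each $u\in S$ receives a bit $\xi(u)$ that differs from $\zeta$ with probability $\rho$, independently. The loss is $\xi(u)/2$ on $S$ and $1$ outside $S$. Under $\mathbb P_v$, for $v\in S$, the bit $\xi(v)$ is in addition reset to 0 with probability $\varepsilon$. In this appendix, $\mathbb E_0$ and $\mathbb E_v$ refer to these laws.

Within stage $t$, let $u_1,u_2,\dots$ be the distinct locations of $S$ that the seeker visits, in order. Let $X_t$ count those other than $u_1$, and let $X:=\sum_tX_t$.

The *transcript* consists of the seeker's random seed and the bits she sees. For the analysis only, we also insert $\zeta$ just before $\xi(u_2)$, whenever $u_2$ exists. Let $\tau$ be the average over $v\in S$ of the total variation distance between the laws of the transcript under $\mathbb P_0$ and $\mathbb P_v$.

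**Lemma D.1.** $\displaystyle\tau^2\le\frac{\varepsilon^2}N\Big(T+\frac{4\,\mathbb E_0X}{\rho+\varepsilon}\Big).$

*Proof.* Apply the chain rule to $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)$, with the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The moves are functions of the earlier transcript, so only three kinds of entries contribute.

1. The bit $\xi(u_1)$, when $u_1=v$. Its mean changes from $1/2$ to $(1-\varepsilon)/2$, which contributes at most $2\varepsilon^2$.
2. The bit $\zeta$, when $u_1=v$. The conditional probability that $\zeta\ne\xi(v)$ is unchanged if $\xi(v)=1$. Otherwise it changes from $\rho$ to $y_1=(\rho+\varepsilon(1-\rho))/(1+\varepsilon)$.
3. The bit $\xi(v)$, when $v\in\{u_2,u_3,\dots\}$. The conditional probability that $\xi(v)\ne\zeta$ changes from $\rho$ to either $y_2=\rho+\varepsilon(1-\rho)$ or $y_3=\rho(1-\varepsilon)$.

For $y\in\{y_1,y_2\}$ we have $|y-\rho|\le\varepsilon$ and $\frac35(\rho+\varepsilon)\le y\le\frac12$. Also $\mathrm{kl}(\rho,y_3)\le\varepsilon^2$. So an entry of kind 2 or 3 contributes at most $4\varepsilon^2/(\rho+\varepsilon)$.

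Summed over $v$, stage $t$ has at most one entry of kind 1 and at most $2X_t$ entries of the other kinds. Hence
$$\sum_{v\in S}\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le2\varepsilon^2T+\frac{8\varepsilon^2\,\mathbb E_0X}{\rho+\varepsilon}.$$
Pinsker's and Jensen's inequalities complete the proof. ∎

Now suppose that some functions $G(v)\in[0,2T]$ of the transcript satisfy
$$R\ge\frac{n\varepsilon}4\,\mathbb E_v[T-G(v)]\quad\text{for all }v\in S,\qquad\frac1N\sum_{v\in S}\mathbb E_0G(v)\le\frac58T.\tag{7}$$
Averaging over $v$ gives $R\ge\frac{n\varepsilon T}4(\frac38-2\tau)=8R(\frac38-2\tau)$. So $\tau\ge1/8$, and Lemma D.1 yields
$$\varepsilon^2\Big(T+\frac{4\,\mathbb E_0X}{\rho+\varepsilon}\Big)\ge\frac N{64}.\tag{8}$$

### D.2 The committed seeker

Take $\rho=1/4$, and let $nG(v)$ be the total number of moves spent at $v$. Under $\mathbb P_v$, the mean loss is $(1-\varepsilon)/4$ at $v$ and at least $1/4$ elsewhere. Each search is independent of the losses of its own stage, and $\sum_vG(v)\le T$. So (7) holds, and hence (8).

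First take $S=V$. Since $X\le nT$, (8) gives $\varepsilon^2nT\gtrsim k$, that is, $R\gtrsim\sqrt{nkT}$.

Next, if $\beta\ge1$, let $S$ be a maximum independent set. The first visit to each $u_l$ with $l\ge2$ directly follows a move outside $S$. The regret under $\mathbb P_0$ therefore gives $R\ge\frac34\mathbb E_0X$. Now (8) gives $\varepsilon^2(T+R)\gtrsim\alpha$, that is,
$$R\gtrsim\min\big\{n\sqrt{\alpha T},\ (n^2\alpha T^2)^{1/3}\big\}.$$
The two bounds together give $R\gtrsim\Phi$.

### D.3 The reactive seeker

*The term $k$.* Let one uniformly random location have loss 0 at all stages, and all others loss 1. The $i$-th move of the whole game is at that location with probability at most $i/k$. So each of the first $\min\{nT,\lfloor k/2\rfloor\}$ moves costs at least $1/2$ in expectation, and
$$R\ge\tfrac16\min\{nT,k\}\ge\tfrac n6.\tag{9}$$

*The other terms.* Fix $r\in[n]$ with $\beta_r\ge1$. Let $S$ consist of $N=\alpha_r$ points at pairwise distance greater than $r$, and put $\rho:=r/(4n)$.

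Consider one stage. For $l\ge2$, let $F_l$ be the event that $u_l$ exists and $\xi(u_1)=\dots=\xi(u_{l-1})=1$. If the search meets $S$, then
$$L_t(z_t)\ge nb_t(u_1)+\frac r2X_t-\frac n2\sum_{l\ge2}\mathbb I\{F_l,\ \xi(u_l)=0\}.\tag{10}$$
Indeed, a move outside $S$ costs at least $b_t(u_1)+1/2$. At least $r$ such moves directly precede the first visit to each $u_l$ with $l\ge2$. A move in $S$ can cost less than $b_t(u_1)$ only if one of the indicators equals 1, and then it saves $1/2$.

Under $\mathbb P_0$ and every $\mathbb P_v$, each observed bit equal to 1 multiplies the odds of $\zeta=0$ by $\rho/(1-\rho)$. Condition on what the seeker knows just before she sees $\xi(u_l)$. On $F_l$, the probability of $\zeta=0$ is then at most $\rho$. Under $\mathbb P_v$, the probability of $\xi(u_l)=0$ is therefore at most $2\rho+\varepsilon\,\mathbb I\{u_l=v\}$.

The location $u_1$, and whether it exists, is decided before any bit of the stage is seen. A search that misses $S$ costs $n$. Define
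$$G_t(v):=\mathbb I\{u_1=v\}+2\,\mathbb I\{v\in\{u_2,u_3,\dots\}\},\qquad G(v):=\sum_tG_t(v).$$
Taking expectations in (10), and using $r/2-n\rho=r/4$, we get
$$\mathbb E_vL_t(z_t)\ge\frac n4-\frac{n\varepsilon}4\,\mathbb E_vG_t(v)+\frac r4\,\mathbb E_vX_t.$$
Staying at $v$ costs $n(1-\varepsilon)/4$ on average, so the first part of (7) holds. The same computation under $\mathbb P_0$ gives $\mathbb E_0X\le4R/r$. Since $\sum_vG(v)\le T+2X$, the second part of (7) holds if $R\le rNT/64$.

By (8), at least one of the following is true:
$$R\gtrsim rNT,\qquad\varepsilon^2T\gtrsim N,\qquad\varepsilon^2R\gtrsim rN(\rho+\varepsilon).$$
Put $B:=\max\{(nr^2NT^2)^{1/3},\sqrt{nrNT}\}$.

- In the first case, $R\gtrsim\max\{n,rNT\}\ge B$ by (9).
- In the second case, $R\gtrsim n\sqrt{NT}$.
- In the third case, keeping only $\rho$ gives $R^3\gtrsim nr^2NT^2$, and keeping only $\varepsilon$ gives $R^2\gtrsim nrNT$. So $R\gtrsim B$.

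Thus $R\gtrsim\min\{n\sqrt{NT},B\}$. This bounds the $r$-th term of the maximum in $\Psi$. For $r=1$ it also gives $R\gtrsim\sqrt{n\beta T}$. With (9), we conclude that $R\gtrsim\min\{nT,\Psi\}$.

### D.4 The logarithmic bound

Let $T\ge k^4$. In the base sequence, one location $v_0$ always has loss $1/2$ and the others have loss 1. For $v\ne v_0$ and an integer $h\le T/4$, modify this sequence by setting $b_t(v)=0$ for $t>h$.

Let $\pi$ be the probability that $v$ is not visited in stages $h+1,\dots,4h$. It is the same for both sequences. On the modified sequence, the regret against $v$ is at least
$$\pi\cdot2nh+(1-\pi)\frac{nh}2-nh,$$
which is at least $nh/4$ if $\pi\ge1/2$.

Take $h=4^i\lfloor\sqrt T\rfloor$ for all $i\ge0$ with $4h\le T$. This gives $\gtrsim\ln T$ disjoint periods. If $\pi\ge1/2$ for some $v$ and some period, then $R\gtrsim\sqrt T\gtrsim k\ln T$. Otherwise, on the base sequence, every $v\ne v_0$ is visited in every period with probability greater than $1/2$. Each such visit adds $1/2$ to the regret, so again $R\gtrsim k\ln T$. ∎

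## E Parameter Tuning: Proof of Corollary 3.6

The lower bounds are Theorem 3.5, and $R_T\le nT$ always holds.

**Case 1: committed seeker.** Since $n^2\alpha\le nk+n^2\beta$, the chain version has
$$R_T\lesssim\sqrt{\ln k}\,\big(\sqrt{nkT}+n\sqrt{\beta T}\big).$$
With $M=3k+\lceil(n\beta^2T)^{1/3}\rceil$, the sweep version has
$$R_T\lesssim\sqrt{\ln k}\,\big(\sqrt{nkT}+(n^2\beta T^2)^{1/3}\big).$$
Use the version with the smaller bound.

**Case 2: reactive seeker.** Take $M=\lceil3\Psi\rceil$, so that $M\ge3k$ and $\gamma\le n/\Psi$. Let $J$ be the least $j\ge1$ such that
$$n\sqrt{\beta_{r_j}T}\le\Psi\qquad\text{or}\qquad r_j>n/4.$$
Then $2^J\le n$ and $m\lesssim\ln n$. We bound the three terms of $T\Xi$.

- We have $T\gamma\beta\le n\beta T/\Psi\le\Psi$.
- If $r_J>n/4$, Lemma A.1 gives $\beta_{r_J}\le24\beta/n$. So $n^2\beta_{r_J}T\le24\Psi^2$ under either stopping condition, and $Tn\gamma\beta_{r_J}\le24\Psi$.
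- For $j<J$ we have $n\sqrt{\beta_{r_j}T}>\Psi$. Hence $\beta_{r_j}\ge1$ and $\alpha_{r_j}\le2\beta_{r_j}$, and the definition of $\Psi$ forces $nr_j^2\beta_{r_j}T^2\le\Psi^3$. So $Tr_j\sqrt{\gamma\alpha_{r_j}}\le\sqrt2\,\Psi$.

Theorem 3.4 now gives $R_T\lesssim m^2\,\Psi\ln(kT)$. If $H$ is complete, then $\Psi=k$ and $J=1$, so $R_T\lesssim k\ln(kT)$. ∎

## F Packing Numbers of the Examples: Proof of Corollary 4.1

Under the coherence constraint, $d(u,v)>r$ exactly when $|u-v|\ge r\kappa+1$. Hence
$$\beta_r=\Big\lfloor\frac{k-1}{r\kappa+1}\Big\rfloor.$$
In particular $\beta\asymp k/\kappa$, and the committed rate follows from Corollary 3.6.

For the reactive rate, assume $nT\ge k$; otherwise both expressions equal $nT$. The formula above and Lemma A.1 give $\lfloor\beta/r\rfloor\le\beta_r\le6\beta/r$. So $\beta_r\asymp\beta/r$ for $r\le\beta$. The terms of $\Psi$ with $\beta<r\le6\beta$ are at most a constant times the term with $r=\beta$, and later terms vanish. Up to constants, the maximum in $\Psi$ is therefore
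$$\max_{1\le r\le\min\{n,\beta\}}\min\{x(r),y(r)\},\qquad x(r):=n\sqrt{\beta T/r},\quad y(r):=(nr\beta T^2)^{1/3}.$$
The decreasing function $x$ and the increasing function $y$ cross at $r^*=(n^4\beta/T)^{1/5}$. We have $r^*\le n$ because $\beta\le nT$. The cases $r^*<1$, $1\le r^*\le\beta$ and $r^*>\beta$ show that the maximum has the order of
$$\min\{x(1),x(r^*),y(\beta)\}=\min\big\{n\sqrt{\beta T},\ (n^3\beta^2T^3)^{1/5},\ (n\beta^2T^2)^{1/3}\big\}.$$
It remains to absorb the term $\sqrt{n\beta T}$. It equals $x(n)$, so it is at most $x(1)$ and $x(r^*)$. It also equals $n^{1/4}y(\beta)^{3/4}$, so it is at most $k+y(\beta)$. ∎

For the last row of the table, both graphs have $\beta\asymp k$ and $r^2\beta_r\lesssim k$. On the star, $\beta_r=0$ for $r\ge2$. On the grid, $\beta_r\ge1$ forces $r<2\sqrt k$, and then the disjoint balls of radius $\lfloor r/2\rfloor$ around a packing each contain $\gtrsim r^2$ vertices. In both cases, the maximum in $\Psi$ is attained at $r=1$ up to a constant.
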